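\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prb}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}

\begin{document}
\title{\LARGE \bf An Exact Criterion for Joint Convergence of Traffic State and Weight Vector in Learning-Based Multi-Class Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A routing policy derived from an approximate value function may be stabilizing for every fixed weight vector and still fail while the weights are being learned. We determine when this can happen for multi-class parallel servers under softmax routing. The approximator is a weighted sum of terms $f(x_n)$, where $f$ is eventually convex and log-concave, grows at least like a superlinear power, and is subexponential. The weights stay in a positive box, and their increments are bounded by a nonincreasing square-summable sequence. We prove that every such learner keeps the traffic stable at every stabilizable load if and only if the job sizes have product form or $\int^\infty(f'/f)^2=\infty$. Without product form, therefore, no polynomial basis is safe, and $\exp(t^\chi)$, $0<\chi<1$, is safe exactly when $\chi\geq1/2$. The same criterion is necessary and sufficient for joint convergence of all clipped stochastic approximation schemes with an attracting mean field. For these schemes, on any stabilizable network with bounded jumps, the weights converge if and only if the traffic is stable, almost surely. When the criterion fails, a normalized semi-gradient SARSA algorithm, with suitable rates, cost and parameterization, makes the backlog grow linearly with positive probability.
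\end{abstract}

\section{Introduction}
\label{sec:intro}

In learning-based traffic control, the approximate value function often plays two roles. It selects the actions, and it serves as a Lyapunov function for the queues. Wu, Zhang and Jin \cite{wu24} developed this idea for one stream of jobs routed to parallel servers, using semi-gradient SARSA (SGS) and the approximator $\sum_nw_nx_n^2$. They studied joint convergence of the traffic state $x$ and the weight vector $w$ under the Robbins--Monro step size conditions, and suggested extensions to higher-order polynomials and to general networks. Other separable bases are considered in \cite{wu25}, again for one job class.

The drift inequalities in these papers concern a fixed weight vector. During learning, however, the Lyapunov function itself moves, and a small change of $w$ changes it a great deal when the queues are long. This leaves two questions:
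\begin{enumerate}
\item Can one of the two processes converge without the other?
\item For which systems and which approximators do square-summable weight increments guarantee that both converge?
\end{enumerate}

Earlier work on these questions comes from queueing control and from stochastic approximation. Policies that greedily decrease a fixed convex function are throughput optimal in great generality \cite{te92,stolyar05,meyn09}, and routing with restricted server access was studied by Foss and Chernova \cite{fc98}. Learning is commonly made safe by reverting to a known stabilizing policy outside a bounded set \cite{liu22,wang26}, or by learning service rates instead of value weights \cite{yang22}. Perry and Whitt \cite{pw16} showed that inefficient two-way sharing between server pools can cause congestion collapse under a poorly tuned control. Our counterexamples waste capacity in the same way, although every policy they use is throughput optimal.

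The theory of stochastic approximation with Markov noise typically assumes moment bounds for the coupled process \cite{bmp90}, a Lyapunov function shared by all parameter values \cite[Sec.~3]{atv15}, or noise that does not depend on the parameter \cite{bcdkm}. Some such assumption is needed, because adaptation can destroy ergodicity \cite{lrr13,atv15}. These results do not tell us which routing systems are at risk. To our knowledge, no necessary and sufficient condition has been given.

We answer both questions for parallel servers with several job classes, under softmax routing and with weights confined to a positive box. Our main result (Theorem~\ref{thm:main}) identifies exactly two sources of safety. The first lies in the system: the size of a job at a server is a class factor times a server factor. The second lies in the basis function $f$, assumed regular in the sense of Section~\ref{sub:mdp}:
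\begin{align}
\label{eq:test}
\int^\infty\Big(\frac{f'(t)}{f(t)}\Big)^2dt=\infty .
\end{align}
The system of \cite{wu24} has the first property. Any system without it can be destabilized at some stabilizable load, whatever the degree of the polynomial basis. Replacing $t^2$ by $t^2e^{c\sqrt t}$, with $c>0$ arbitrarily small, removes the risk. A square root in the exponent also appears, for other reasons, in the exponential scheduling rule \cite{ss02}.

The contributions are the following.
\begin{enumerate}
\item We classify the pairs of multi-class system and basis function for which stability during learning is guaranteed. The same classification holds for joint convergence of schemes with an attracting mean field.
\item On general stabilizable networks with bounded jumps, we show that either the traffic is stable, or it diverges and the weights have no limit. Condition \eqref{eq:test} excludes the second outcome.
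\item We show that a normalized SGS algorithm, with a suitable cost and a nonlinear parameterization, realizes the second outcome whenever the criterion fails.
\end{enumerate}

Section~\ref{sec:model} defines the model and the learners. Section~\ref{sec:main} states the main results and proves the guarantees. Section~\ref{sec:fail} constructs the counterexamples. Section~\ref{sec:con} concludes.

\section{Modeling and Formulation}
\label{sec:model}

\subsection{System modeling}
Let $\mathcal N=\{1,\ldots,N\}$ be the set of servers. There are finitely many job classes. Class $i$ arrives as a Poisson process of rate $\lambda_i>0$ and may use the servers in a nonempty set $\mathcal N_i$. At server $n\in\mathcal N_i$, a class-$i$ job consists of $b_{in}\in\mathbb Z_{>0}$ tasks, each taking an exponential time of rate $\mu_n>0$. The traffic state $x\in\mathbb Z_{\geq0}^N$ counts the tasks at each server. We call $b=(b_{in})$ the \emph{topology} and put $D=\max b_{in}$. The model of \cite{wu24} has one class and $b\equiv1$.

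The rates are \emph{stabilizable} if there are probability vectors $(r_{in})_{n\in\mathcal N_i}$ with
\begin{align}
\label{eq:load}
\sum_{i:\,n\in\mathcal N_i}\lambda_ir_{in}b_{in}<\mu_n,\qquad n\in\mathcal N.
\end{align}
The topology has \emph{product form} if there are $u_i,v_n>0$ with $b_{in}=u_iv_n$ whenever $n\in\mathcal N_i$. This holds if the bipartite graph of classes and their servers is a forest. It fails for two classes and two servers with $b_{11}=b_{22}=1$ and $b_{12}=b_{21}=2$.

\subsection{MDP formulation}
\label{sub:mdp}
We uniformize at rate $\Lambda=\sum_i\lambda_i+\sum_n\mu_n$. An action $a=(a_i)$ assigns a server $a_i\in\mathcal N_i$ to each class. The next state is $x+b_{ia_i}e_{a_i}$ with probability $\lambda_i/\Lambda$, and $(x-e_n)^+$ with probability $\mu_n/\Lambda$.

Several results hold more generally. A \emph{network} is a Markov decision process (MDP) on $\mathbb Z^N_{\geq0}$ with a finite action set $\mathcal A$ and jumps $\|x'-x\|_\infty\leq D$. It is \emph{stabilizable} if there is $\epsilon_0>0$ such that, in each state $x$, some randomized action gives
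\begin{align}
\label{eq:slack}
\E[x_n'-x_n]\leq-\epsilon_0\quad\text{for all $n$ with $x_n\geq D$.}
\end{align}
Jobs may move between queues in this model. For parallel servers, \eqref{eq:load} implies \eqref{eq:slack}.

A nondecreasing basis function $f:[0,\infty)\to[0,\infty)$ is \emph{admissible} if there are $t_*\geq1$ and $p>1$ such that, on $[t_*,\infty)$, $f$ is positive, convex and continuously differentiable, and
$$
\ell(t):=f'(t)/f(t)
$$
is nonincreasing, tends to $0$, and satisfies $t\ell(t)\geq p$. Table~\ref{tab} gives examples. Throughout, $f$ is admissible, and $f'(t)$ means $f'(t_*)$ when $t<t_*$.

For $w\in\mathbb R_{>0}^N$ and a fixed temperature $\iota>0$, define
\begin{align*}
V_w(x)&=\sum\nolimits_nw_nf(x_n),\\
\hat Q(x,a;w)&=\E[V_w(x')|x,a]=\sum\nolimits_nw_n\phi_n(x,a),\\
\pi_w(a|x)&\propto\exp(-\hat Q(x,a;w)/\iota),
\end{align*}
where $\phi_n(x,a)=\E[f(x_n')|x,a]$. For one class, $b\equiv1$ and $f(t)=t^2$, this is the softmax weighted shortest queue policy of \cite{wu24}, with a rescaled temperature.

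The traffic is \emph{stable} on a sample path if
\begin{align*}
\limsup_{K\to\infty}\frac1K\sum_{k<K}\|x[k]\|_1<\infty.
\end{align*}
This notion is pathwise, whereas \cite{wu24} uses a bound in the mean. Propositions~\ref{prp:test} and~\ref{prp:prod} also give bounds in the mean in the main cases.

\subsection{Learning algorithms}
Initial conditions are deterministic. Let $\F_k$ be the history just before the action $a[k]$ is drawn. The weight vector $w[k]$ is $\F_k$-measurable, and $a[k]$ is drawn from $\pi_{w[k]}(\cdot|x[k])$.

A \emph{Robbins--Monro (RM) learner} is any such weight process that stays in some box $W=[\underline w,\overline w]^N$, $\underline w>0$, and satisfies
\begin{align}
\label{eq:speed}
\max_n|\log w_n[k+1]-\log w_n[k]|\leq\alpha_k
\end{align}
for a deterministic nonincreasing sequence with $\sum_k\alpha_k^2<\infty$. Dropping the logarithms gives the same class.

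The main examples are \emph{stochastic approximation (SA) learners}. Let $\Theta\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Gamma$. Let $w[k]=w(\theta[k])$, where $w:\Theta\to W$ and each $\log w_n$ is $1$-Lipschitz. Up to rescaling of $\theta$, this includes $w=\theta$. With $s[k]=(x[k-1],a[k-1],x[k],a[k])$ and $\theta[1]=\theta[0]$, the update is
\begin{align}
\label{eq:sa}
\theta[k+1]=\Gamma\Big(\theta[k]+\big[\beta_kg(\theta[k],s[k])\big]_{\alpha_k}\Big),
\end{align}
where $[\cdot]_\alpha$ is the projection onto the ball of radius $\alpha$. We require that
\begin{itemize}
\item $\alpha_k,\beta_k>0$ are nonincreasing, $\sum\beta_k=\infty$, $\sum\alpha_k^2<\infty$ and $\beta_k/\alpha_k\to0$;
\item $g$ is continuous in $\theta$, and $\sup_\theta\|g(\theta,s)\|\leq e^{o(\|x'\|_1)}$ over feasible transitions $s=(x,a,x',a')$.
\end{itemize}
Thus $g$ is clipped at a level that tends to infinity. SGS with a subexponential cost $c$, discount $\gamma$ and smooth $w(\cdot)$ is the case
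\begin{align}
\label{eq:sgs}
g&=\Delta\,\nabla_\theta\hat Q(x,a;w(\theta)),\\
\Delta&=c(x')+\gamma\hat Q(x',a';w(\theta))-\hat Q(x,a;w(\theta)).\nonumber
\end{align}

For fixed $\theta$, the process $s[k]$ is a Markov chain with kernel $\mathsf p_\theta$. An SA learner has an \emph{attracting mean field} if each $\mathsf p_\theta$ has a unique invariant law $d_\theta$, and $\bar g(\theta)=\sum_sd_\theta(s)g(\theta,s)$ satisfies
\begin{align}
\label{eq:attr}
\langle\theta-\theta^*,\bar g(\theta)\rangle<0,\qquad\theta\in\Theta\setminus\{\theta^*\},
\end{align}
for some $\theta^*\in\Theta$. Inequalities of this type underlie convergence proofs for SARSA \cite{melo08}. For stabilizable parallel servers, $d_\theta$ exists by Section~\ref{sub:x}, and it is unique because the empty state is always reachable. We use \eqref{eq:attr} only for convergence of the weights, never for stability.

\section{Joint convergence guarantee}
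\label{sec:main}

\begin{thm}[Classification]
\label{thm:main}
Fix a topology $b$, an admissible $f$ and a temperature $\iota>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The topology has product form, or \eqref{eq:test} holds.
\item For all stabilizable rates, all RM learners and all initial conditions, the traffic is stable a.s.
\item For all stabilizable rates, all SA learners with an attracting mean field and all initial conditions, the traffic is stable and $\theta[k]\to\theta^*$ a.s.
\end{enumerate}
If (i) fails, there are stabilizable rates and an SA learner with an attracting mean field such that, from every initial traffic state, with positive probability $\|x[k]\|_1$ grows linearly and $w[k]$ has no limit.
\end{thm}

\begin{table}[htbp]
\centering
\caption{Do statements (ii) and (iii) hold?}
\label{tab}
\begin{tabular}{lcc}
\toprule
Basis $f(t)$&Product form&Other topologies\\
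\midrule
$t^p$, $p>1$&yes&no\\
$\exp(t^\chi)$, $0<\chi<1/2$&yes&no\\
$\exp(t^\chi)$, $1/2\leq\chi<1$&yes&yes\\
$t^2\exp(c\sqrt t)$, $c>0$&yes&yes\\
\bottomrule
\end{tabular}
\end{table}

The next result describes the coupling of the two processes, and it is not limited to parallel servers.

\begin{thm}[Coupling]
\label{thm:couple}
Consider a stabilizable network, an admissible $f$ and an RM learner. There are $\nu_0,B_0>0$, depending only on the network, $f$, $W$ and $\iota$, for which the following hold.
\begin{enumerate}[(a)]
\item Almost surely, exactly one of these events occurs:
\begin{align*}
\mathcal S&:\ \limsup_{K\to\infty}\frac1K\sum_{k<K}e^{\nu_0\|x[k]\|_1}\leq B_0;\\
\mathcal U&:\ \|x[k]\|_1\to\infty\text{ and $w[k]$ has no limit.}
\end{align*}
\item For an SA learner with an attracting mean field, $\theta[k]\to\theta^*$ a.s.\ on $\mathcal S$.
\item If \eqref{eq:test} holds, then $\Prb(\mathcal S)=1$.
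\end{enumerate}
\end{thm}

By (a), an RM learner that suspends its updates outside a bounded set of states is always stable. A similar device is used in \cite{wu24}. It discards the data from congested states, which in general changes the mean field. Part (c) needs neither this device nor a fallback policy.

Section~\ref{sub:drift} gives the drift estimates. Sections~\ref{sub:x} and~\ref{sub:w} prove (a) and (b). Section~\ref{sub:suff} proves (c) and treats product form. The necessity of (i) is proved in Section~\ref{sec:fail}.

\subsection{Drift under a fixed weight vector}
\label{sub:drift}

\begin{lmm}
\label{lmm:f}
For $t\geq s\geq t_*$,
\begin{align}
&1\leq\frac{f'(t)}{f'(s)}\leq\frac{f(t)}{f(s)}\leq e^{(t-s)\ell(s)},\label{eq:f1}\\
&\frac{f(t)}{f(s)}\geq\Big(\frac ts\Big)^p,\qquad\frac{f'(t)}{f'(s)}\geq2^{-p}\Big(\frac ts\Big)^{p-1}.\label{eq:f2}
\end{align}
As $t\to\infty$, uniformly over $0\leq s\leq t$ and bounded $j\geq-s$,
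\begin{align}
\label{eq:f3}
f(s+j)-f(s)=jf'(s)+o(f'(t)).
\end{align}
\end{lmm}
\noindent\emph{Proof:}
Convexity of $f$ and monotonicity of $\ell$ give \eqref{eq:f1}. Integrating $\ell(t)\geq p/t$ gives the first part of \eqref{eq:f2}. The second part is trivial for $t<2s$. For $t\geq2s$ it follows from $f'(s)\leq f(2s)/s$ and $f'(t)\geq f(t)/t\geq(t/2s)^pf(2s)/t$. For large $s$, \eqref{eq:f1} gives $f'(s+j)/f'(s)\to1$, and \eqref{eq:f3} follows. For bounded $s$, the error in \eqref{eq:f3} is bounded while $f'(t)\to\infty$.
\qed

To measure the approximator in units of queue length, define
$$
Y_w(x)=f^{-1}\big(\max\{V_w(x),f(t_*)\}\big)\in[t_*,\infty).
$$

\begin{lmm}
\label{lmm:drift}
For a stabilizable network and a box $W$, there are $C,L,R,\delta,\epsilon>0$ such that for all $w,\bar w\in W$:
\begin{enumerate}[(i)]
\item $\|x\|_1/C\leq Y_w(x)\leq C(1+\|x\|_1)$, and one transition changes $Y_w$ by at most $L$;
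\item if $Y_{\bar w}(x)\geq R$ and $\|w-\bar w\|_\infty\leq\delta$, then under $\pi_w$ we have $\E[Y_{\bar w}(x')|x]\leq Y_{\bar w}(x)-\epsilon$.
\end{enumerate}
\end{lmm}
\noindent\emph{Proof:}
Let $\bar x=\|x\|_\infty$ be large. Then $f(Y_w(x))/f(\bar x)\in[\underline w,N\overline w]$. By \eqref{eq:f1} and \eqref{eq:f2}, the ratios $Y_w(x)/\bar x$ and $f'(Y_w(x))/f'(\bar x)$ are bounded away from $0$ and $\infty$. By \eqref{eq:f3},
$$
V_w(x')-V_w(x)=\sum_nw_nf'(x_n)(x_n'-x_n)+o(f'(\bar x)).
$$
This is $O(f'(\bar x))$, so the mean value theorem gives (i). The finitely many remaining states affect only the constants.

Under the randomized action of \eqref{eq:slack}, the increment above has mean at most $-(\epsilon_0\underline w-o(1))f'(\bar x)$. The same bound holds under $\pi_w$, because
$$
\sum_a\pi_w(a|x)\hat Q(x,a;w)\leq\min_a\hat Q(x,a;w)+\iota\log|\mathcal A|.
$$
Replacing $V_w$ by $V_{\bar w}$ changes the increment by at most $(\delta ND+o(1))f'(\bar x)$. Take $\delta=\epsilon_0\underline w/(2ND)$. Since $f^{-1}$ is concave,
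$$
Y_{\bar w}(x')-Y_{\bar w}(x)\leq\frac{V_{\bar w}(x')-V_{\bar w}(x)}{f'(Y_{\bar w}(x))},
$$
and (ii) follows.
\qed

Write $Y_k=Y_{w[k]}(x[k])$ and $\tilde Y_k=Y_{w[k]}(x[k+1])$. By \eqref{eq:speed} and \eqref{eq:f2}, the effect of one weight update is bounded by
\begin{align}
\label{eq:infl}
f(Y_{k+1})\leq e^{\alpha_k}f(\tilde Y_k),\qquad Y_{k+1}\leq e^{\alpha_k}\tilde Y_k.
\end{align}

\subsection{Convergence of $x[k]$}
\label{sub:x}
Let $\mathcal R$ be the event $\liminf_k\|x[k]\|_1<\infty$.

\begin{prp}
\label{prp:rec}
Almost surely, $\mathcal R$ implies $\mathcal S$. Moreover, for any deterministic nonincreasing square-summable sequence $\beta_k>0$, a.s.\ on $\mathcal R$,
\begin{align}
\label{eq:tight}
\sum_{k=j}^{j'}\beta_ke^{\nu_0\|x[k]\|_1}\leq B_0\sum_{k=j}^{j'}\beta_k+o(1)
\end{align}
as $j\to\infty$, uniformly in $j'\geq j$.
\end{prp}
\noindent\emph{Proof:}
Let $\tau_j=\inf\{k\geq j:Y_k>k^{1/4}\}$. A nonincreasing square-summable sequence is $o(k^{-1/2})$. Hence, for large $j$ and $j\leq k<\tau_j$, \eqref{eq:infl} gives $Y_{k+1}\leq\tilde Y_k+\epsilon/4$.

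We use an exponential drift bound in the manner of \cite{hajek82}. For $0<\nu\leq\epsilon/L^2$, Lemma~\ref{lmm:drift} and Hoeffding's lemma give, on $\{k<\tau_j\}$,
\begin{align}
\label{eq:geo}
\E[e^{\nu Y_{k+1}}|\F_k]\leq e^{-\nu\epsilon/4}e^{\nu Y_k}+e^{\nu(R+L+\epsilon)}.
\end{align}
Fix $\nu=\epsilon/(2L^2)$ and put $Z_k=e^{\nu Y_k}$. Iterating \eqref{eq:geo} with $2\nu$ gives a constant $B_1$ with
\begin{align}
\label{eq:second}
\E[Z_k^2\I_{\{\tau_j\geq k\}}|\F_j]\leq Z_j^2+B_1,\qquad k\geq j.
\end{align}
By Markov's inequality,
$$
\Prb(\tau_j<\infty|\F_j)\leq(Z_j^2+B_1)\sum_{k\geq j}e^{-2\nu k^{1/4}}.
$$
Let $\mathcal G$ be the increasing union of the events $\{\tau_j=\infty\}$. On $\mathcal R$, the last bound gives $\limsup_j\Prb(\mathcal G|\F_j)=1$. By L\'evy's zero--one law, $\mathcal R\subset\mathcal G$ a.s. It therefore suffices to work on $\{\tau_{j_0}=\infty\}$ for a fixed large $j_0$.

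Write the right side of \eqref{eq:geo} as $\kappa Z_k+B$. For $k\geq j_0$ let
$$
M_{k+1}=\I_{\{k<\tau_{j_0}\}}\big(Z_{k+1}-\E[Z_{k+1}|\F_k]\big).
$$
Since $Z_{j_0}$ is bounded, \eqref{eq:second} shows that these martingale differences are bounded in $L^2$. On $\{\tau_{j_0}=\infty\}$,
\begin{align}
\label{eq:tel}
(1-\kappa)Z_k\leq B+Z_k-Z_{k+1}+M_{k+1}.
\end{align}
Sum \eqref{eq:tel} and apply the strong law for martingales. This gives $\mathcal S$, with $B_0=B/(1-\kappa)$ and $\nu_0=\nu/C$.

For \eqref{eq:tight}, multiply \eqref{eq:tel} by $\beta_k$. The series $\sum\beta_kM_{k+1}$ converges a.s. Summation by parts gives $\sum_{k=j}^{j'}\beta_k(Z_k-Z_{k+1})\leq\beta_jZ_j$. Finally, $\beta_jZ_j\to0$, because $\sum_k\beta_k^2Z_k^2\I_{\{\tau_{j_0}\geq k\}}$ has finite mean.
\qed

For a constant weight vector, \eqref{eq:geo} holds without stopping. By the standard drift criterion \cite{mt09}, the chain then has an invariant law, and every invariant law satisfies
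\begin{align}
\label{eq:frozen}
\E[e^{\nu_0\|x\|_1}]\leq B_0.
\end{align}
In particular, the mean field $\bar g$ is finite.

\noindent\emph{Proof of Theorem~\ref{thm:couple}(a):}
The two events are disjoint. By Proposition~\ref{prp:rec}, it remains to show that, a.s., $w[k]$ does not converge when $\|x[k]\|_1\to\infty$. Take a finite $\delta/2$-net of $W$. For $\bar w$ in the net and $j\geq0$, let $\tau$ be the first $k\geq j$ with $\|w[k]-\bar w\|_\infty>\delta$ or $Y_{\bar w}(x[k])<R$. By Lemma~\ref{lmm:drift}, $Y_{\bar w}(x[k\wedge\tau])$, $k\geq j$, is a nonnegative supermartingale, so it is a.s.\ bounded. If $w[k]$ converges and $\|x[k]\|_1\to\infty$, one of these countably many processes is unbounded.
\qed

\subsection{Convergence of $w[k]$}
\label{sub:w}
We use the occupation measure method of Borkar \cite{borkar06}. The tightness that it requires is supplied by \eqref{eq:tight}.

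\noindent\emph{Proof of Theorem~\ref{thm:couple}(b):}
Put $E_k=\|\theta[k]-\theta^*\|^2$ and $\psi(\theta,s)=\langle\theta-\theta^*,g(\theta,s)\rangle$. We have $\|[z]_\alpha-z\|\leq\|z\|^2/\alpha$ and $\|g(\theta,s[k])\|^2=O(e^{\nu_0\|x[k]\|_1})$. Since $\Gamma$ is nonexpansive,
\begin{align}
E_{k+1}\leq{}&E_k+2\beta_k\psi(\theta[k],s[k])+\alpha_k^2\nonumber\\
&+O(\beta_k/\alpha_k)\,\beta_ke^{\nu_0\|x[k]\|_1}.\label{eq:err}
\end{align}
For each $s'$, the martingale series
$$
\sum_k\beta_k\big(\I_{\{s[k+1]=s'\}}-\mathsf p_{\theta[k+1]}(s[k],s')\big)
$$
converges a.s. Summation by parts then gives
\begin{align}
\label{eq:inv}
\sum_{k=j}^{j'}\beta_k\big(\I_{\{s[k]=s'\}}-\mathsf p_{\theta[k+1]}(s[k],s')\big)=o(1)
\end{align}
as $j\to\infty$, uniformly in $j'$. Fix a path in $\mathcal S$ on which \eqref{eq:tight} holds and \eqref{eq:inv} holds for all $s'$.

For an integer $i\geq1$, let $I(j,i)$ be the shortest interval of epochs that starts at $j$ and has $\sum\beta_k\geq1/i$. By \eqref{eq:tight}, for large $j$, both $\theta[k]$ and $E_k$ move by at most $C_1/i$ during this interval, with $C_1$ independent of $i$.

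Fix $\eta>0$. We claim that, for each sufficiently large $i$, all sufficiently large $j$ with $E_j\geq\eta$ satisfy
\begin{align}
\label{eq:claim}
\sum_{k\in I(j,i)}\beta_k\psi(\theta[k],s[k])\leq-1/i^2.
\end{align}
Suppose not. Then for infinitely many $i$ we can choose a violating $j_i$ as large as we like. Enumerate the values of $s'$, and choose $j_i$ so that the errors in \eqref{eq:tight}, and in \eqref{eq:inv} for the first $i$ values, are at most $1/i^2$. Let $m_i$ be the empirical law of $s[k]$ on $I(j_i,i)$, with weights proportional to $\beta_k$.

By \eqref{eq:tight}, the laws $m_i$ have a bounded exponential moment. Along a subsequence, $m_i$ converges to a probability law $m_\infty$, and $\theta[j_i]\to\bar\theta\neq\theta^*$. Each $s'$ has finitely many predecessors and $\mathsf p_\theta(s,s')$ is continuous in $\theta$. Hence \eqref{eq:inv} shows that $m_\infty$ is invariant for $\mathsf p_{\bar\theta}$, so $m_\infty=d_{\bar\theta}$. By uniform integrability, the weighted averages of $\psi$ converge to $\langle\bar\theta-\theta^*,\bar g(\bar\theta)\rangle<0$. But they exceed $-1/i$ by the choice of $j_i$. This contradiction proves \eqref{eq:claim}.

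Now fix a large $i$ and divide time into consecutive intervals of the form $I(j,i)$. By \eqref{eq:tight}, \eqref{eq:err} and \eqref{eq:claim}, every late interval that starts with $E_j\geq\eta$ lowers $E$ by at least $1/i^2$. No late interval changes $E$ by more than $C_1/i$. Thus $\limsup E_k\leq\eta+2C_1/i$. Let $i\to\infty$ and then $\eta\to0$.
\qed

\subsection{The two sufficient conditions}
\label{sub:suff}
The first proposition contains Theorem~\ref{thm:couple}(c).

\begin{prp}
\label{prp:test}
Consider a stabilizable network and an RM learner. If \eqref{eq:test} holds, then $\Prb(\mathcal U)=0$. If $\liminf_{t\to\infty}\sqrt t\,\ell(t)>0$, then also $\sup_k\E[e^{\nu_0\|x[k]\|_1}]<\infty$.
\end{prp}
\noindent\emph{Proof:}
Let $H(y)=\int_{t_*}^y\ell(t)^2dt$. By \eqref{eq:f1}, $\ell(y-L)/\ell(y)\leq f(y)/f(y-L)\to1$. Choose $R'\geq R+t_*+L$ so that this ratio is at most $2$ for $y\geq R'$.

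Suppose that $Y_k\geq R'$. If $Y_{k+1}>\tilde Y_k$, then \eqref{eq:infl} gives
$$
H(Y_{k+1})-H(\tilde Y_k)\leq\ell(\tilde Y_k)\log\frac{f(Y_{k+1})}{f(\tilde Y_k)}\leq2\alpha_k\ell(Y_k).
$$
Otherwise the left side is nonpositive. Since $H$ is concave, Lemma~\ref{lmm:drift} yields
\begin{align*}
\E[H(Y_{k+1})|\F_k]-H(Y_k)&\leq-\epsilon\ell(Y_k)^2+2\alpha_k\ell(Y_k)\\
&\leq\alpha_k^2/\epsilon.
\end{align*}
So $H(Y_k)+\sum_{i\geq k}\alpha_i^2/\epsilon$, started at any epoch and stopped when $Y_k<R'$, is a nonnegative supermartingale. It is a.s.\ bounded. Under \eqref{eq:test}, $H$ is unbounded, so $\Prb(Y_k\to\infty)=0$.

For the second statement, \eqref{eq:infl} gives $Y_{k+1}-\tilde Y_k\leq\alpha_k/\ell(Y_{k+1})$. Deterministically, $Y_{k+1}=O(k)$ and $\alpha_k=o(k^{-1/2})$, so this bound tends to $0$. Hence \eqref{eq:geo} holds for all large $k$ without stopping, and iterating it gives the claim.
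\qed

We now return to parallel servers. Call $P_n=w_nf'(x_n)$ the \emph{index} of server $n$.

\begin{lmm}
\label{lmm:route}
There are $R_1\geq1$ and $c_1,t_1>0$ such that, for all $w\in W$ and all $x$:
\begin{enumerate}[(i)]
\item if $x_n>R_1\max\{x_{n'},t_*\}$, then $P_n>2DP_{n'}$;
\item if $n,n'\in\mathcal N_i$, $P_n>2DP_{n'}$ and $x_n\geq t_1$, then $\pi_w(a_i=n|x)\leq\exp(-c_1x_n^{p-1})$.
\end{enumerate}
\end{lmm}
\noindent\emph{Proof:}
Part (i) follows from \eqref{eq:f2}. For (ii), put $A_n=w_n(f(x_n+b_{in})-f(x_n))$. The policy assigns class $i$ to $n$ with probability proportional to $\exp(-\lambda_iA_n/(\Lambda\iota))$. Convexity gives $A_n\geq P_n$, and \eqref{eq:f1} gives $A_{n'}\leq\frac43DP_{n'}+O(1)$. So $A_n-A_{n'}\geq P_n/4$ for large $x_n$. Apply \eqref{eq:f2}.
\qed

Under product form, all the policies share one Lyapunov function, so no bound on the weight increments is needed.

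\begin{prp}
\label{prp:prod}
Suppose that $b$ has product form and \eqref{eq:load} holds. For each box $W$ there is $\nu_1>0$ such that every adapted weight process in $W$ gives $\sup_k\E[e^{\nu_1\|x[k]\|_1}]<\infty$.
\end{prp}
\noindent\emph{Proof:}
Let $y_n=x_n/v_n$ and $y(S)=\sum_{n\in S}y_n$. A class-$i$ job adds $u_i$ to $y_n$, whichever server $n$ receives it. Dividing \eqref{eq:load} by $v_n$ and summing over a nonempty $S\subset\mathcal N$ gives
\begin{align}
\label{eq:hall}
\sum_{i:\,\mathcal N_i\subset S}\lambda_iu_i<\sum_{n\in S}\mu_n/v_n.
\end{align}
Let $\zeta\in(0,1)$ be small. Put $\eta=\zeta^N/4$, $z_1=1$ and $z_{j+1}=z_j/(1+\zeta^j)$. Define
$$
G_S=z_{|S|}\,y(S),\qquad G=\max_{S\neq\emptyset}G_S.
$$
Call $S$ \emph{leading} if $G_S\geq(1-\eta)G$.

Let $S$ be leading, with $|S|=j$. Comparison with $S\cup\{n'\}$ gives
$$
y_{n'}\leq\frac{\zeta^j+\eta}{1-\eta}\,y(S)\leq2\zeta^jy(S),\qquad n'\notin S.
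$$
For $n\in S$ and $j\geq2$, comparison with $S\setminus\{n\}$ gives
$$
\frac{y_n}{y(S)}\geq1-\frac1{(1+\zeta^{j-1})(1-\eta)}\geq\frac{\zeta^{j-1}}3.
$$
The resulting bound is trivial for $j=1$. So every queue in $S$ is at least a fixed fraction of $\|x\|_1$, and $y_{n'}\leq6\zeta y_n$ for $n\in S$ and $n'\notin S$.

Choose $\zeta$ with $6\zeta R_1\max v_n<\min v_n$, and let $\|x\|_1\to\infty$. By Lemma~\ref{lmm:route}, a class with $\mathcal N_i\not\subset S$ is assigned to $S$ with probability $o(1)$, uniformly in $w\in W$. All servers in $S$ are busy. By \eqref{eq:hall}, the drift of $G_S$ is therefore below a fixed negative constant.

Let $\Phi(x)=\sum_{S\neq\emptyset}e^{\nu G_S}$. The jumps are bounded, so for small $\nu>0$ and large $x$ each leading term contracts in mean by a fixed factor. The other terms total $O(e^{\nu(1-\eta)G})=o(\Phi(x))$, before and after the transition. Thus
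$$
\E[\Phi(x')|x]\leq\kappa'\Phi(x)+B'
$$
for some $\kappa'<1$ and $B'<\infty$, for all $x$ and all $w\in W$. Iteration proves the proposition.
\qed

By Fatou's lemma, Proposition~\ref{prp:prod} gives $\Prb(\mathcal U)=0$. Together with Theorem~\ref{thm:couple}, this proves (i)$\Rightarrow$(ii)$\Rightarrow$(iii) in Theorem~\ref{thm:main}.

\section{Failure of joint convergence}
\label{sec:fail}
Throughout this section, $b$ does not have product form and $\int^\infty\ell^2<\infty$. We choose rates at which stability requires one particular assignment most of the time. We then show that, once the queues are long, square-summable steps can keep the policy away from that assignment.

\subsection{An inefficient cycle}
Consider a cycle in the bipartite graph of classes and servers. Label it so that class $j$ is adjacent to servers $j$ and $j+1$, for $j=1,\ldots,m$, with indices modulo $m\geq2$. Its \emph{gain} is $\prod_jb_{j,j+1}/b_{jj}$.

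If all gains were $1$, defining $u_i$ and $v_n$ along a spanning forest would give product form. So we can take a shortest cycle with gain $\varrho\neq1$, and orient it so that $\varrho>1$. It has no chord, since a chord would split it into two shorter cycles whose gains multiply to $\varrho$. Let $O$ be the set of servers outside the cycle.

Choose prices $q_1,\ldots,q_m>0$ with $q_{j+1}b_{j,j+1}=\varrho^{1/m}q_jb_{jj}$, and choose large prices $q_o$ for $o\in O$. After scaling,
\begin{align}
\label{eq:gap}
q_nb_{jn}\geq q_jb_{jj}+1,\qquad j\leq m,\ n\in\mathcal N_j\setminus\{j\}.
\end{align}
With $\epsilon_1=1/(4\|q\|_1)$, set
$$
\lambda_j=1,\quad\mu_j=b_{jj}+\epsilon_1\ \ (j\leq m),\qquad\mu_o=\epsilon_1\ \ (o\in O).
$$
Give any remaining classes positive rates with total below $\epsilon_1/D$. Sending class $j$ to server $j$ verifies \eqref{eq:load}. These rates are fixed from now on.

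Call an action \emph{efficient} if $a_j=j$ for all $j\leq m$. For $T\subset O$, let
$$
L_T(x)=\sum_{j\leq m}q_jx_j+\sum_{o\in T}q_ox_o.
$$
If $a$ assigns no class $j\leq m$ to $O\setminus T$, then \eqref{eq:gap} gives
\begin{align}
\label{eq:waste}
\E[L_T(x')-L_T(x)|x,a]\geq\frac{\I_{\{a\text{ not efficient}\}}-1/4}{\Lambda}.
\end{align}

\subsection{Divergence of $x[k]$}
Given $\rho\in(0,1)$ and a large integer $k_0$, define
$$
h_i=\Big\lfloor\frac1{2D\ell(\rho k_i)}\Big\rfloor,\qquad k_{i+1}=k_i+h_i.
$$
\emph{Block} $i$ consists of the epochs $k_i\leq k<k_{i+1}$. We have $t\ell(t)\geq1$. Also $t\ell(t)^2\to0$, because $\ell^2$ is monotone and integrable. So for large $k_0$ the lengths $h_i$ are nondecreasing and, for $k$ in block $i$,
\begin{align}
\label{eq:h}
20\leq\sqrt{k_i}\leq h_i\leq\frac{\rho k_i}{2D},\qquad\frac1{h_i}\leq4D\ell\Big(\frac{\rho k}2\Big).
\end{align}

Call block $i$ \emph{loaded} if $\|x[k]\|_1\geq\rho k$ for all $k\leq k_{i+1}$, and $x_1[k],x_2[k]\geq\rho k_i+2D$ throughout the block. By \eqref{eq:f1}, during a loaded block each of $\log f(x_n)$ and $\log f'(x_n)$, $n=1,2$, varies by at most $1/2$. Call an epoch \emph{balanced} if
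$$
|\log(P_1/P_2)|\leq A:=m\log(2D).
$$

\begin{lmm}
\label{lmm:escape}
For each box $W$ there is $\rho\in(0,1)$ such that the following holds for all large $k_0$. Suppose that an adapted weight process in $W$ makes at most half of the epochs of each loaded block balanced. Then, from every initial traffic state, with positive probability $\|x[k]\|_1\geq\rho k$ for all $k$.
\end{lmm}
\noindent\emph{Proof:}
Let $\underline q=\min_nq_n$, and choose $M>2+3R_1\|q\|_\infty/\underline q$. Put
\begin{align*}
&\Psi(x)=\min_{T\subset O}M^{-|T|}L_T(x),\\
&c_0=M^{-N}\min\Big\{q_1,\frac1{8\Lambda}\Big\},\qquad\rho=\frac{c_0}{4\|q\|_1R_1^m}.
\end{align*}
Consider the following three events.
\begin{enumerate}[(E1)]
\item The first $k_0$ transitions are class-$1$ arrivals sent to server $1$.
\item At no epoch $k\geq k_0$ is a class assigned to a server $n$ with $x_n\geq\sqrt k$ while another of its servers $n'$ has $P_n>2DP_{n'}$.
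\item For every block $i$ and every $T$, the increase of $L_T$ over the block is at least the sum of its drifts, conditional on state and action, minus $h_i/(8\Lambda)$.
\end{enumerate}
Event (E1) has positive probability. Given $\F_{k_0}$, Lemma~\ref{lmm:route}(ii) bounds the probability that (E2) fails by a multiple of $\sum_{k\geq k_0}\exp(-c_1k^{(p-1)/2})$. Azuma's inequality and \eqref{eq:h} bound the probability that (E3) fails by $2^N\sum_{k\geq k_0}e^{-c_2\sqrt k}$, for some $c_2>0$. These bounds do not depend on the learner or the initial state. For large $k_0$, the three events therefore hold together with positive probability.

On their intersection we prove by induction that
$$
\Psi(x[k_i])\geq c_0k_i,\qquad\|x[k]\|_1\geq\rho k\ \text{ for }k\leq k_i.
$$
The case $i=0$ follows from (E1). Assume the claim for $i$, and put $L^0=L_\emptyset(x[k_i])\geq c_0k_i$. By \eqref{eq:h}, between epochs $k_i$ and $k_{i+1}$ each queue varies by at most $\rho k_i/2$. So $L_\emptyset$ and each $q_ox_o$ vary by at most $L^0/2$. In particular, the longest queue on the cycle stays at least $c_0k_i/(2\|q\|_1)=2\rho R_1^mk_i$. This gives $\|x[k]\|_1\geq\rho k$ up to $k_{i+1}$.

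\emph{At most half of the actions in the block are efficient.} Suppose that $a[k]$ is efficient. Start at the longest queue on the cycle and go around. By (E2) and Lemma~\ref{lmm:route}(i), we obtain successively $P_j\leq2DP_{j+1}$ and $x_{j+1}\geq x_j/R_1$. Each queue reached is at least $2\rho k_i$, which exceeds $\sqrt k$ and $R_1t_*$, so the argument applies to all $j$. Hence epoch $k$ is balanced and the block is loaded. The hypothesis now gives the assertion.

\emph{The potential increases.} Let $T$ attain the minimum in $\Psi(x[k_{i+1}])$, and let $o\in O\setminus T$. Comparison with $T\cup\{o\}$ gives $q_ox_o\geq(M-1)L_\emptyset$ at epoch $k_{i+1}$. So throughout the block
$$
q_ox_o\geq(M-2)L^0/2\geq(M-2)L_\emptyset/3.
$$
It follows that $x_o>R_1L_\emptyset/\underline q\geq R_1\max\{x_j,t_*,\sqrt k\}$ for all $j\leq m$. By (E2) and Lemma~\ref{lmm:route}(i), no class $j\leq m$ is assigned to $o$.

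Thus \eqref{eq:waste} applies at every epoch of the block. By (E3), $L_T$ increases by at least $h_i/(8\Lambda)$. Therefore $\Psi(x[k_{i+1}])\geq\Psi(x[k_i])+c_0h_i$, which completes the induction.
\qed

Fix $U>A+1$ so large that, for every interval $I$ of length $2A+1$, the angles $\varphi$ with $U\cos\varphi\in I$ fill at most a quarter of the circle.

\noindent\emph{Proof of Theorem~\ref{thm:main}, necessity:}
Let $\Theta\subset\mathbb R^2$ be the disc of radius $U$ about the origin, and start on its boundary. Let $w_1=e^{\theta_1}$ and $w_n=1$ for $n\neq1$. With $J$ the rotation by a right angle, define
$$
g(\theta,s[k])=\begin{cases}-\theta,&\|x[k]\|_1<R_0,\\ \theta+J\theta,&\|x[k]\|_1\geq R_0.\end{cases}
$$
By \eqref{eq:frozen}, we can choose $R_0$ so that the second case has probability at most $1/4$ under every $d_\theta$. Then $\langle\theta,\bar g(\theta)\rangle\leq-\|\theta\|^2/2$, so the mean field is attracting, with $\theta^*=0$.

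Take $\rho$ from Lemma~\ref{lmm:escape} and let $k_0$ be large. Set $\beta_k=1/2$ for $k<k_0$. In block $i$, define $\beta_k$ by
$$
\beta_k/(1+\beta_k)=\tan(2\pi/h_i).
$$
By \eqref{eq:h}, $\beta_k$ is nonincreasing and $O(\ell(\rho k/2))$, hence square-summable. Each block contributes at least $2\pi$ to $\sum\beta_k$. Choose $\eta_j>0$ so that the sequence $(\min\{\beta_k,\eta_j\})_k$ has Euclidean norm at most $2^{-j}$, and put
$$
\alpha_k=2U\beta_k+\sum\nolimits_{j\geq1}\min\{\beta_k,\eta_j\}.
$$
This sequence is nonincreasing and square-summable, and $\beta_k/\alpha_k\to0$. We have defined an SA learner, and its clipping is never active.

Suppose that block $i$ is loaded. Up to its end, the case $g=-\theta$ occurs only before epoch $R_0/\rho$, and each occurrence halves $\theta$. Every other update before $k_0$ multiplies $\|\theta\|$ by at least $3/2$ before projection. For large $k_0$, the parameter is thus on the boundary circle from epoch $k_0$ until the end of block $i$.

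In block $i$, it visits $h_i$ equally spaced points of the circle. Since $\log(f'(x_1)/f'(x_2))$ varies by at most $1$, the balanced epochs have $\theta_1$ in one interval of length $2A+1$. The corresponding angles form at most two arcs, so there are at most $h_i/4+2\leq h_i/2$ such epochs.

Lemma~\ref{lmm:escape} gives linear growth with positive probability. By Theorem~\ref{thm:couple}(a), the weights a.s.\ have no limit on that event. This proves (iii)$\Rightarrow$(i) and the last statement of the theorem.
\qed

\subsection{Divergence under semi-gradient SARSA}
The learner above was built to oscillate. Temporal-difference updates can do so on their own. Let $\sigma(\theta)=1/(1+e^{-\theta})$ and $\Theta=[-U,U]$, and put
$$
w_1=\omega\sigma(\theta)^2,\quad w_2=\omega\sigma(-\theta)^2,\quad w_n=\omega\ \ (n>2),
$$
with $\omega=1/(16D)$. \emph{Normalized SGS} is the update
\begin{align}
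\label{eq:nsgs}
\theta[k+1]=\Gamma\big(\theta[k]+\beta_k\operatorname{sgn}g(\theta[k],s[k])\big),
\end{align}
where $g$ is given by \eqref{eq:sgs} and $\operatorname{sgn}0=1$. It is an RM learner whenever $\beta_k$ is nonincreasing and square-summable.

\begin{prp}
\label{prp:sgs}
Suppose that (i) of Theorem~\ref{thm:main} fails, and take the stabilizable rates above. Assume either that $c(x)=\sum_nf(x_n)$ and $\gamma\in[0,1]$, or that $f(t)=t^2$, $c(x)=\|x\|_1$ and $\gamma=1$. There is $C_2$ such that, if $\beta_k\geq C_2\ell(k/C_2)$ for all large $k$, then under \eqref{eq:nsgs}, from every initial condition, $\|x[k]\|_1$ grows linearly with positive probability.
\end{prp}

The lower bound on $\beta_k$ is square-summable. For $f(t)=t^p$, it is met by all the usual step sizes $\beta_k=k^{-r}$, $1/2<r<1$.

\noindent\emph{Proof:}
Take $\rho$ from Lemma~\ref{lmm:escape}, and let $C_2=\max\{40UD,2/\rho\}$. By \eqref{eq:h}, for large $k_0$ we have $\beta_k\geq10U/h_i$ in block $i$. Suppose that this block is loaded.

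The features at both state--action pairs in $s[k]$ lie between $f((x_n[k]-2D)^+)$ and $f(x_n[k]+2D)$. For the first cost, this gives $\Delta\geq(1-\omega-o(1))c(x[k])$. For the second, it gives $\Delta\geq(1-8D\omega)\|x[k]\|_1-O(1)$. In either case $\Delta>0$ throughout the block.

Let $\xi_k=\log(\phi_1/\phi_2)$, evaluated at $(x[k-1],a[k-1])$. Since
$$
\partial_\theta\hat Q=2\omega\sigma'(\theta)\big(\sigma(\theta)\phi_1-\sigma(-\theta)\phi_2\big),
$$
the update has the sign of $\theta[k]+\xi_k$. By \eqref{eq:f1}, $\xi_k$ is within $2/h_i$ of $\log(f(x_1[k])/f(x_2[k]))$. So it changes by at most $5/h_i<\beta_k$ per epoch, and by less than $2$ over the block.

Consequently, the sign can change only after a step at which the projection is active. A change from $+$ to $-$ requires $\xi<-U$, and the opposite change requires $\xi\geq U$. Hence the block contains at most two runs of constant sign. In each run, $\theta$ reaches the corresponding endpoint within $\lceil h_i/5\rceil$ epochs and stays there.

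If $\theta=U$ and the sign is positive, then $f(x_1)/f(x_2)\geq e^{-U-1}$. By \eqref{eq:f1}, the same bound holds for $f'(x_1)/f'(x_2)$. Since $w_1/w_2=e^{2U}$, we get $\log(P_1/P_2)\geq U-1>A$, so the epoch is not balanced. The other endpoint is symmetric. At most $2\lceil h_i/5\rceil\leq h_i/2$ epochs are therefore balanced, and Lemma~\ref{lmm:escape} applies.
\qed

\section{Conclusion}
\label{sec:con}
For multi-class parallel servers with softmax routing and an admissible basis, all RM learners preserve throughput exactly when the job sizes have product form or the basis satisfies \eqref{eq:test}. The same criterion governs joint convergence of SA learners with an attracting mean field. Condition \eqref{eq:test} remains sufficient on general stabilizable networks with bounded jumps.

Three limits of these results suggest further work. First, we assume an attracting mean field when proving convergence of the weights. We do not verify it for SGS, and we make no claim about the delay of the limiting policy. Second, the failure probability in the counterexamples is positive but may be very small from an empty system. Third, Proposition~\ref{prp:sgs} uses normalized steps, a nonlinear parameterization and positive temporal-difference errors at long queues. It does not cover the discounted, linear-cost update of \cite{wu24}.

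\begin{thebibliography}{99}
\bibitem{wu24} Y. Wu, J. Zhang, and L. Jin, ``On joint convergence of traffic state and weight vector in learning-based dynamic routing with value function approximation,'' arXiv:2404.09188, 2024.
\bibitem{wu25} Y. Wu, Y. Yu, J. Zhang, and L. Jin, ``Semi-gradient SARSA routing with theoretical guarantee on traffic stability and weight convergence,'' arXiv:2503.14927, 2025.
\bibitem{te92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{stolyar05} A. L. Stolyar, ``Optimal routing in output-queued flexible server systems,'' \emph{Probab. Eng. Inf. Sci.}, vol. 19, 2005.
\bibitem{meyn09} S. Meyn, ``Stability and asymptotic optimality of generalized MaxWeight policies,'' \emph{SIAM J. Control Optim.}, vol. 47, 2009.
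\bibitem{fc98} S. Foss and N. Chernova, ``On the stability of a partially accessible multi-station queue with state-dependent routing,'' \emph{Queueing Syst.}, vol. 29, 1998.
\bibitem{liu22} B. Liu, Q. Xie, and E. Modiano, ``RL-QN: A reinforcement learning framework for optimal control of queueing systems,'' \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, vol. 7, 2022.
\bibitem{wang26} D. Wang, Q. Zhang, and L. Ying, ``Zeroth-order policy optimization for scheduling in queueing networks,'' arXiv:2611.01186, 2026.
\bibitem{yang22} Z. Yang, R. Srikant, and L. Ying, ``Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB,'' arXiv:2209.01126, 2022.
\bibitem{pw16} O. Perry and W. Whitt, ``Chattering and congestion collapse in an overload switching control,'' \emph{Stoch. Syst.}, vol. 6, 2016.
\bibitem{bmp90} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
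\bibitem{atv15} C. Andrieu, V. B. Tadi\'c, and M. Vihola, ``On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic,'' \emph{Ann. Appl. Probab.}, vol. 25, 2015.
\bibitem{bcdkm} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn, ``The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning,'' arXiv:2110.14427, version of June 2023.
\bibitem{lrr13} K. {\L}atuszy\'nski, G. O. Roberts, and J. S. Rosenthal, ``Adaptive Gibbs samplers and related MCMC methods,'' \emph{Ann. Appl. Probab.}, vol. 23, 2013.
\bibitem{ss02} S. Shakkottai and A. L. Stolyar, ``Scheduling for multiple flows sharing a time-varying channel: The exponential rule,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol. 207, 2002.
\bibitem{melo08} F. S. Melo, S. P. Meyn, and M. I. Ribeiro, ``An analysis of reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 2008.
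\bibitem{hajek82} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\bibitem{mt09} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge Univ. Press, 2009.
\bibitem{borkar06} V. S. Borkar, ``Stochastic approximation with `controlled Markov' noise,'' \emph{Syst. Control Lett.}, vol. 55, 2006.
\end{thebibliography}
\end{document}
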